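# A Dichotomy for Bounding Spurious Variations

Claude

*Autonomous unpublished manuscript*

## Abstract

Once an association is known to be spurious, one wants to know which confounders produce it, and how much each contributes. Plečko and Bareinboim split the spurious effect among its exogenous sources, taken one at a time. The contributions depend on the order of the sources, and the data need not identify them. The usual remedies are to average over orders, as the Shapley value does, and to report sharp bounds. We prove that these remedies cannot be combined in general. For a single order, the sharp bounds are exactly computable in every causal diagram. For every rule that mixes two or more orders, they cannot even be approximated. For the Shapley value, this happens in a fixed diagram, at a fixed accuracy, with finite-valued and strictly positive data, and with the total spurious effect identified. The proof shows that partial abduction lets a classical causal model encode entangled strategies for nonlocal games, and then applies MIP\* = RE. A known overlap constant restores approximation for every rule, although the sign of a sharp bound remains undecidable.

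## 1 Introduction

Explaining an association between $X$ and $Y$ means accounting for its causal part and for its spurious part,

$$P(y\mid x)-P(y\mid do(x)).$$

Mediation analysis deals with the first. For the second, Plečko and Bareinboim (2023) introduced *partial abduction*, in which chosen exogenous variables keep their prior law when $X=x$ is observed. Enlarging the chosen set step by step splits the spurious effect into contributions. An auditor can then ask how much of a racial disparity arises from background factors related to age, and how much from those related to sex.

Two obstacles stand between this definition and an answer. First, the contributions need not be identifiable, even in the diagram of the original application (Sec. 5). The standard response is to bound them. With finite-valued data, sharp bounds on every counterfactual probability are computable, because exogenous variables with a known finite number of states suffice (Balke and Pearl, 1997; Rosset et al., 2018; Zhang et al., 2022; Duarte et al., 2024). Those results use linearity in the law of each exogenous variable, which partial abduction lacks.

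Second, the contributions depend on the order. The standard response is to average over orders. Janzing et al. (2024) do so when attributing variation to noise terms, and Brockschmidt et al. (2026) when attributing confounding bias to observed covariates.

We determine which ways of ordering the sources lead to computable bounds.[^1] Our contributions are as follows:

(i) For a single order, we give finite canonical models in every diagram, and hence an exact algorithm for the sharp bounds (Thm. 1).

(ii) We prove that sharp bounds on Shapley contributions cannot be approximated within a fixed constant (Thm. 2). The same holds for every rule that uses more than one order, which gives a dichotomy (Thm. 3).

(iii) Under a known overlap constant, we show that polynomially many states per source suffice for approximation (Thm. 4), while exact decisions remain impossible (Thm. 5).

[^1]: Exact undecidability is known for graph density inequalities (Hatami and Norin, 2011) and for conditional independence implication (Li, 2023). Closest in spirit to Thm. 2 is the work on the Aldous–Lyons conjecture (Bowen et al., 2024a,b), which adapts the proof of MIP\* = RE to permutations. We use only the statement of MIP\* = RE.

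## 2 Preliminaries

A structural causal model (Pearl, 2009) has observed variables $V$ and mutually independent exogenous variables $U$. Observed variables have finite alphabets, with $|\mathcal V|$ joint values. Exogenous variables take values in arbitrary standard Borel spaces. As in Zhang et al. (2022), the acyclic diagram $\mathcal G$ shows the exogenous variables as root nodes, each with any number of children. Every observed variable is a measurable function of its parents.

Fix a treatment $X\subseteq V$, a value $x$, and an outcome event $Y=y$. A *source* is the top of a spurious trek: an exogenous variable with a directed path to $X$ and a directed path to $Y$ that avoids $X$. Let $U_{\rm sp}$ be the set of sources. For $S\subseteq U_{\rm sp}$, the partially abducted probability is

$$\theta(S):=P(y\mid x^{S})=\int P(y\mid x,u_S)\,dP(u_S).$$

Thus $\theta(\emptyset)=P(y\mid x)$, and $\theta(A)-\theta(B)$ for $A\subseteq B$ is the set-specific spurious effect of Plečko and Bareinboim (2023).

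So that these quantities are defined, all models are required to satisfy $P(x\mid U_{\rm sp})>0$ almost surely. A model has *$\eta$-overlap* if $P(x\mid U_{\rm sp})\ge\eta$ almost surely. Numerical inputs to algorithms are rational.

### 2.1 Nonlocal Games

A game consists of a rational distribution $\pi$ on finitely many question pairs $(s,t)$, a finite answer set $O$, and winning sets $W_{st}\subseteq O\times O$. A strategy consists of a unit vector $\psi\in\mathcal H\otimes\mathcal H'$ and positive operators $\Pi^s_o$ on $\mathcal H$ and $\Xi^t_{o'}$ on $\mathcal H'$, with $\sum_o\Pi^s_o=I$ and $\sum_{o'}\Xi^t_{o'}=I$. It wins with probability

$$\sum_{s,t}\pi(s,t)\sum_{(o,o')\in W_{st}}\langle\psi,(\Pi^s_o\otimes\Xi^t_{o'})\psi\rangle .$$

The *value* is the supremum over finite-dimensional strategies. Separable spaces do no better, by compression to finite-dimensional subspaces. Families with sum at most $I$ do no better either, since the remainder can be added to one answer.

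**Fact 1** (MIP\* = RE; Ji et al., 2020). *From a Turing machine one can compute a game with the following properties. If the machine halts, a finite-dimensional strategy whose operators are projections wins with probability one. Otherwise the value is at most $1/2$.*

## 3 Foundations of Bounding Spurious Variations

We first put ordered and averaged decompositions in a common form, that of random-order values (Weber, 1988).

**Definition 1** (Rule and contribution). A *rule* $\lambda$ is a rational probability distribution on the orders of $\{1,\dots,m\}$. Let a baseline $A$ and groups $G_1,\dots,G_m$ be disjoint, possibly empty, sets of sources. Given an order, let $B_i$ be the union of $A$ and the groups preceding $G_i$. The *contribution* of $G_i$ is

$$\phi_i=\mathbb E_\lambda\big[\theta(B_i)-\theta(B_i\cup G_i)\big].$$

The contributions sum to $\theta(A)-\theta(A\cup G_1\cup\dots\cup G_m)$. Take an empty baseline and one group for each source. A single order then gives the decomposition of Plečko and Bareinboim, and the uniform rule gives the *Shapley contributions*.

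**Definition 2** (Sharp bounds). Let $P(V)$ be induced by some model with diagram $\mathcal G$. The sharp bounds $\underline\phi$ and $\overline\phi$ on a contribution $\phi$ are its infimum and supremum over all such models.

Replacing the event $y$ by its complement changes the sign of $\phi$, so we concentrate on $\underline\phi$. The next example shows what a second order adds.

**Example 1** (Links). Let $a,b$ be independent and uniform on $\{1,\dots,n\}$, and let $L=\mathbb 1\{b=g(a)\}$. The probability $P(L=1\mid a)$ is constant for every map $g$. The probability $P(L=1\mid b)$ is constant only if $g$ is a permutation. Together, the two conditions say that observing $L=1$ couples the sources without changing either marginal. Checking both requires a set containing $a$ but not $b$, and a set containing $b$ but not $a$. One order never supplies both sets.

To use such checks, we turn them into a single contribution.

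**Definition 3** (Core, tests and defect). A *core* is a diagram with exogenous variables $C$ and observed variables $Z$. It may also have a childless binary variable $X_1$, with an additional private noise. Core models must satisfy $P(X_1=1\mid U_C)>0$ almost surely. If $X_1$ is absent, put $X_1\equiv1$.

A *test* is a pair $(f,R)$, where $R\subseteq C$ and $f$ is a rational-valued function of $Z$ with $|f|\le1/2$. The *defect* of a core model for a list of tests is

$$\mathrm{def}=\sum_{(f,R)}\int \mathbb E[f\mid X_1=1,u_R]^2\,dP(u_R).$$

**Proposition 1** (Contributions measure defects). *Every core extends to a diagram $\mathcal G$ with the following property. From $N$ tests and a strictly positive rational law $P_0$ induced by a core model, one can compute a strictly positive rational $P(V)$ such that*

$$c_0\inf\mathrm{def}\ \le\ \underline\phi\ \le\ \tfrac43c_0\inf\mathrm{def}. \tag{1}$$

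*The infimum is over core models inducing $P_0$. The contribution $\phi$ may be taken to be either of the following:*

*(a) the Shapley contribution of a fixed source of $\mathcal G$;*

*(b) a contribution under any given rule $\lambda$ with at least two orders in its support. Here we assume that $C$ is partitioned into nonempty sets $C_0,C_1,C_2$, and that every test has $R\in\{C_0,\ C_0\cup C_1,\ C_0\cup C_2\}$.*

*The rational constant $c_0>0$ depends only on $|C|$, $N$ and the rule.*

## 4 Non-parametric Spurious Bounds

All proofs are in Appendix A.

### 4.1 Bounds for a Single Order

The sets that arise from one order are nested. This allows the exogenous variables to be made finite one layer at a time.

**Theorem 1** (Canonical models for one order). *Let $S_1\subseteq\dots\subseteq S_m\subseteq U_{\rm sp}$ in any diagram. Put $S_0=\emptyset$, $S_{m+1}=U_{\rm sp}$ and $S_{m+2}=U$. Every model can be replaced by one with the same $P(V)$ and the same $\theta(S_1),\dots,\theta(S_m)$, in which each variable in $S_j\setminus S_{j-1}$ has at most*

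$$N_j=|\mathcal V|\prod_{l<j}N_l^{|S_l\setminus S_{l-1}|}+m+2$$

*states. The replacement preserves $\eta$-overlap.*

*Consequently, the set of vectors $(\theta(S_j))_{j\le m}$ compatible with $P(V)$ is a computable semialgebraic set. For a single order, the sharp bounds are algebraic numbers and can be computed exactly, with or without an overlap restriction.*

In a Markovian diagram, nesting is unnecessary. Each exogenous variable can be replaced by the response function it selects, without changing any $\theta(S)$. Every rule then has computable bounds. The difficulty below therefore comes from sources shared between mechanisms.

### 4.2 Bounds for Several Orders

We now state the main result.

**Theorem 2** (Shapley bounds are uncomputable). *There are a diagram $\mathcal G^*$, a source of $\mathcal G^*$, and a constant $\varepsilon_0>0$ with the following property. No algorithm, given finite alphabets and a strictly positive rational $P(V)$ compatible with $\mathcal G^*$, always returns a number within $\varepsilon_0$ of the sharp lower bound on the Shapley contribution of that source.*

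In words, every procedure that always terminates with valid bounds is loose by more than $\varepsilon_0$ on some data, however long it runs. The diagram has 13 sources and 19 observed confounders. Adjusting for the confounders identifies $P(y\mid do(x))$, so the total spurious effect is known. Only its allocation is in question.

The treatment in $\mathcal G^*$ is a pair of binary variables $(X_1,X_2)$. One may instead use their product as a single binary treatment. Then $X_1$ is an offer of treatment, and the only zeros in the data say that nobody is treated without an offer. The theorem also holds if exogenous variables must have finitely many states.

The proof rests on a correspondence between sources and strategies. A function of two independent sources $a,c$ is a vector in $L^2(a)\otimes L^2(c)$, and so can serve as an entangled state. A link that preserves both marginals, as in Ex. 1, acts on one factor as a contraction. Conversely, Gaussian sources realize every finite-dimensional state and every unitary operator. The required links are extremely rare, but partial abduction divides by $P(x\mid u_S)$, so their rarity does not reduce their effect.

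Little about the Shapley weights is needed for this argument.

**Theorem 3** (Dichotomy). *Let $\lambda$ be a rule.*

*(i) If $\lambda$ is concentrated on one order, its sharp bounds are exactly computable for all diagrams, baselines and groups.*

*(ii) Otherwise, there are a baseline and groups in $\mathcal G^*$, and a constant $\varepsilon_\lambda>0$, such that no algorithm approximates the sharp bounds within $\varepsilon_\lambda$ on all strictly positive compatible inputs.*

### 4.3 Bounds under Overlap

Rare links lose their effect if the analyst commits to a numerical overlap constant.

**Theorem 4** (Approximate canonical models). *Let $\phi$ be a contribution under any rule, in a diagram with $k$ sources, and let $\eta,\varepsilon>0$. Every model with $\eta$-overlap can be replaced by a finite model with $\eta$-overlap and exactly the same $P(V)$, in which $\phi$ changes by at most $\varepsilon$ and each source has at most*

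$$(|\mathcal V|+3)\,\big\lceil 16k^2/(\eta\varepsilon)^2\big\rceil$$

*states. Hence the sharp bounds over models with $\eta$-overlap are computable to any accuracy.*

The number of states does not depend on the number of orders averaged. The error $\varepsilon$, however, cannot be removed.

**Theorem 5** (Signs are undecidable under overlap). *There is a fixed diagram, with fixed finite alphabets and a binary treatment, in which it is undecidable from $P(V)$ whether the sharp lower bound on a Shapley contribution is positive. This holds for strictly positive inputs all of whose models have $\frac14$-overlap. For some such input, the bound is attained by a model, but by no model with finitely many exogenous states.*

| | One order | Shapley average |
|---|---|---|
| Known overlap constant | Exactly computable | Approximable, sign undecidable |
| Positivity only | Exactly computable | Not approximable |

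*Table 1: Sharp bounds on spurious contributions in general diagrams.*

## 5 Example

Consider the confounding pattern in the COMPAS analysis of Plečko and Bareinboim (2023). Its edges are $Z_i\leftarrow U_i\to X$ and $Z_i\to Y$ for $i=1,2$, and $X\to Y$. Each observed variable also has private noise. Write $\mu(z_1,z_2)=P(y\mid x,z_1,z_2)$, and put

$$\bar\mu=\mathbb E\,\mu(Z_1,Z_2),\qquad \mu_-=\mathbb E\min_{z_2}\mu(Z_1,z_2),\qquad \mu_+=\mathbb E\max_{z_2}\mu(Z_1,z_2).$$

**Proposition 2** (Bounds in the COMPAS diagram). *Suppose $P(V)$ is strictly positive and $P(x\mid z_1,z_2)=p$ for all $z_1,z_2$, so that the total spurious effect is zero. When $U_1$ is placed first, the sharp bounds on its contribution are*

$$\underline\phi=-(1-p)(\mu_+-\bar\mu),\qquad \overline\phi=(1-p)(\bar\mu-\mu_-).$$

For fair bits $Z_1,Z_2$, with $p=1/2$ and $\mu=0.2+0.2z_1+0.4z_2$, the bounds are $\pm0.1$.

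Thm. 4 of the June 2023 version of Plečko and Bareinboim (2023) would declare this contribution identified and equal to zero. Its proof separates $Y$ from $U_1$ given $(X,Z_1)$, but conditioning on $X$ opens the path $U_1\to X\leftarrow U_2\to Z_2\to Y$. Bounds are therefore needed even in this small diagram.

## 6 Conclusions

Fixing the order of the sources is exactly what makes sharp bounds on spurious decompositions computable in general (Thms. 1 and 3). Shapley averaging destroys even approximate computability (Thm. 2). A numerical overlap assumption restores approximation, but not exact decisions (Thms. 4 and 5).

These results concern worst cases. The hard diagrams are constructed for the purpose, the constant $\varepsilon_0$ is tiny, and the positive results do not claim efficient running times. Thm. 3(ii) uses a nonempty baseline. We have not settled approximability without overlap for two groups and an empty baseline.

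# Supplementary Material

## A Theorem and Proposition Proofs

We use two standard facts. First, the mean of a bounded measurable map into $\mathbb R^n$ is a convex combination of at most $n+1$ of its values (Carathéodory's theorem for integrals). Second, the first-order theory of the reals has effective quantifier elimination (Basu et al., 2006).

### A.1 Proof of Prop. 1

**Construction.** Let $n=|C|$. Add the following observed variables to the core:

- for each $i\in C$, a tag $\sigma_i\in\{\pm1\}$ whose only parent is $U_i$;
- signs $\tau_1,\dots,\tau_n$, each with its own exogenous variable as its only parent;
- a selector $Z_\star$ whose only parent is a new exogenous variable $\star$.

A value of $Z_\star$ consists of a test $(f,R)$, a set $J\subseteq\{1,\dots,n\}$ and a sign $\tau_0$. Under $P$, the added variables are uniform, mutually independent, and independent of the observed core, which has law $P_0$.

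Call $Z$ and the added variables the confounders. Add binary variables $X_2$ and $Y$, each with private noise and with all confounders as parents. Let $X=(X_1,X_2)$ and $x=(1,1)$, and draw edges from $X$ to $Y$. The sources are $C$, $\star$ and the parents of the $\tau_j$. Set

$$\xi=\tau_0\prod_{j\in J}\tau_j\prod_{i\in R}\sigma_i\cdot f(Z),$$

$$P(X_2=1\mid \text{parents})=\frac{1+\xi}2,\qquad P(y\mid\text{parents})=\frac12+\gamma\,\frac{\xi}{1+\xi}.$$

The rational numbers $\gamma=\gamma_{f,R,J}$, with $|\gamma|\le1/4$, are chosen below. Both probabilities lie in $[1/4,3/4]$, so $P$ is strictly positive.

**Computing $\theta(S)$.** Take any model inducing $P$. Its restriction to the core induces $P_0$. The variables $X_2$ and $Y$ have only private noise, so their mechanisms follow the displayed probabilities. Hence

$$P(y\mid x,u_S)=\frac12+\frac{\mathbb E[\gamma\xi\mid X_1=1,u_S]}{1+\mathbb E[\xi\mid X_1=1,u_S]}.$$

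If $\star\notin S$, the independent fair sign $\tau_0$ makes the numerator vanish. If $\star\in S$, the selector is determined. The numerator then vanishes unless $S$ contains the sources of all $\tau_j$ with $j\in J$, a condition we write as $J\subseteq S$. For $D\subseteq C$, put

$$m_D=\mathbb E\Big[f\prod_{i\in R}\sigma_i\,\Big|\,X_1=1,U_D\Big],\qquad \Psi_{f,R}(D)=\int\frac{m_D^2}{1-m_D^2}\,dP(u_D)\ \ge 0.$$

The average of $m/(1+m)$ and $-m/(1-m)$ is $-m^2/(1-m^2)$. Averaging over $\tau_0$ therefore gives

$$\theta(S)=\frac12-\frac{\mathbb 1\{\star\in S\}}{N2^n}\sum_{(f,R)}\ \sum_{J\subseteq S}\gamma_{f,R,J}\,\Psi_{f,R}(S\cap C). \tag{2}$$

**Case (a).** The Shapley contribution of $\star$ is $\int_0^1\mathbb E[\theta(S)-\theta(S\cup\{\star\})]\,dt$, where $S$ contains each other source independently with probability $t$ (Owen, 1972).

The polynomials $t^j(1-t)^{n-j}$, $0\le j\le n$, form a basis of the polynomials of degree at most $n$. Let $p_0,\dots,p_n$ be the dual basis for the inner product of $L^2[0,1]$. It has rational coefficients. Choose $\gamma$ so that

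$$\frac1{N2^n}\sum_J\gamma_{f,R,J}\,t^{|J|}=c_0\,p_{|R|}(t),$$

with $c_0>0$ small enough that $|\gamma|\le1/4$. Then (2) gives

$$\phi=c_0\sum_{(f,R)}\ \sum_{D\subseteq C:\,|D|=|R|}\Psi_{f,R}(D). \tag{3}$$

**Case (b).** Some two groups, say $G_1$ and $G_2$, occur in both relative orders. Let $\ell\in(0,1)$ be the probability that $G_1$ comes first. For $j=1,2$, let $G_j$ consist of $C_j$ and the source of $\tau_j$. Put all other sources in the baseline $A$, and leave the other groups empty. Writing $G_I=\bigcup_{j\in I}G_j$ and $C_I=\bigcup_{j\in I}C_j$, we have

$$\phi_1=\sum_{I\subseteq\{1,2\}}\omega_I\,\theta(A\cup G_I),\qquad (\omega_\emptyset,\omega_{\{1\}},\omega_{\{2\}},\omega_{\{1,2\}})=(\ell,-\ell,1-\ell,\ell-1).$$

These weights are nonzero and sum to zero. Set $\gamma_{f,R,J}=0$ unless $J\subseteq\{1,2\}$, and solve the triangular system

$$-\frac{\omega_I}{N2^n}\sum_{J\subseteq I}\gamma_{f,R,J}=c_0\,\mathbb 1\{C_0\cup C_I=R\}\qquad(I\subseteq\{1,2\}),$$

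again with $c_0$ small. Then (2) gives

$$\phi_1=c_0\sum_{(f,R)}\Psi_{f,R}(R). \tag{4}$$

**Comparison with the defect.** Each tag $\sigma_i$ is a function of $U_i$, so $m_R^2=\mathbb E[f\mid X_1=1,U_R]^2$. Thus (3) and (4) are both at least $c_0\,\mathrm{def}$.

Conversely, extend any core model by appending an independent fair sign to each $U_i$, and let $\sigma_i$ report that sign. Then $m_D=0$ unless $R\subseteq D$, so only $D=R$ survives in (3). Since $m_R^2\le1/4$, both contributions are at most $\frac43c_0\,\mathrm{def}$. This proves (1). ∎

### A.2 Proof of Thm. 1

We apply the Carathéodory argument of Rosset et al. (2018) in the order given by the chain. Keep all mechanisms fixed. Define conditional probabilities given $u_S$ by integrating out the other exogenous variables, and set $0/0=0$.

Process the layers $S_j\setminus S_{j-1}$ for $j=1,\dots,m+2$, one variable at a time. When we reach $U_i$ in layer $j$, all variables in $S_{j-1}$ are already finite. Consider:

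1. the probabilities $P(v\mid u_{S_{j-1}})$, for all $v$ and $u_{S_{j-1}}$;
2. the values $\theta(S_l)$ for $j\le l\le m$;
3. if $U_i$ is a source, the probability that positivity (or $\eta$-overlap) fails at $U_{\rm sp}$.

Each quantity is the integral of a bounded function of $u_i$ that does not depend on the law of $U_i$. For items 2 and 3, this holds because $U_i$ is among the variables conditioned on. There are at most $N_j-1$ quantities, so some law with at most $N_j$ atoms preserves them all.

Item 1 preserves $P(V)$ and every $\theta(S_l)$ with $l<j$. In the last layer it also preserves $P(x\mid U_{\rm sp})$. This proves the first statement.

With bounded numbers of states, there are finitely many choices of domains and mechanisms. For each choice, $P(V)$ is polynomial in the atom probabilities and each $\theta(S_j)$ is rational in them. Positivity and overlap are polynomial inequalities. Quantifier elimination gives the remaining statements. ∎

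### A.3 Proof of Thms. 2 and 3

Thm. 3(i) follows from Thm. 1. For the rest, take the game of Fact 1. Declare every answer winning on question pairs of probability zero, and replace $\pi$ by $0.9\pi+0.1\cdot\text{uniform}$. Now $\pi$ has full support. A perfect strategy remains perfect, and in the non-halting case the value is at most $0.55<(3/4)^2$.

Fix the absolute constants

$$B=10^3,\qquad \zeta=10^{-4}B^{-5},\qquad \kappa=\zeta^3,\qquad \beta=10^{-5}\kappa^2 .$$

**Step 1: the core.** Let $C=\{q,w,a,b,c,d\}$. The observed variables and their parents are as follows.

| Variable | Parents | Values |
|---|---|---|
| $Q_1$ | $q$ | $(s,\chi)$, with $\chi\in\{\pm1\}^O$ |
| $Q_2$ | $q$ | $(t,\chi')$, with $\chi'\in\{\pm1\}^O$ |
| $L_1$ | $Q_1,w,a,b$ | $0,1$ |
| $L_2$ | $Q_2,w,c,d$ | $0,1$ |
| $T$ | $w,a,c$ | a number in $[-B,B]$ |
| $T'$ | $w,b,d$ | for each $(s,t)$, a vector $T'_{st}\in\mathbb R^{W_{st}}$ of Euclidean norm at most $B$ |
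| $X_1$ | $L_1,L_2,w$, private noise | $0,1$ |

The values of $T$ and of each $T'_{st}$ are restricted to finite rational $\frac1{3B}$-nets of their ranges. We consider only models in which $(s,t)\sim\pi$ and, independently, $\chi$ and $\chi'$ are independent and uniform.

Let $\mathrm{clip}$ denote truncation to $[-B^4,B^4]$, and define

$$H=\sum_{(o,o')\in W_{st}}\chi_o\chi'_{o'}\,T'_{st}(o,o'),\qquad F=2T\,\mathrm{clip}(H)-\tfrac34\big(T^2+|T'_{st}|^2\big).$$

Then $|F-\frac12|\le3B^5$. Write $L=(L_1,L_2)$, and let

$$R_0=\{q,w\},\qquad R_1=\{q,w,a,c\},\qquad R_2=\{q,w,b,d\}.$$

There are 13 tests. The twelve *link tests* are $\big(\frac12(\mathbb 1\{L=l\}-\frac14),R_j\big)$, for $l\in\{0,1\}^2$ and $j=0,1,2$. The *score test* is $(f_0,R_0)$, with $f_0=\kappa L_1L_2(F-\frac12)$.

Write $\tilde P$ and $\tilde{\mathbb E}$ for conditioning on $X_1=1$, and let $\Lambda=\mathbb E[F\mid q,w,L=(1,1)]$. Since $X_1$ depends only on $(L,w)$ and its own noise,

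$$\tilde{\mathbb E}[f_0\mid q,w]=\kappa\,\tilde P\big(L=(1,1)\mid q,w\big)\,\big(\Lambda-\tfrac12\big). \tag{5}$$

The right side is read as zero when the probability vanishes.

**Step 2: couplings give strategies.** Suppose the machine does not halt. Fix a core model and a value of $w$. For each $(s,\chi)$, take any coupling of the laws of $a$ and $b$. For each $(t,\chi')$, take any coupling of the laws of $c$ and $d$. Let $\Lambda^*$ be the mean of $F$, given the questions, under the product of the two couplings. We claim that

$$\mathbb E_q\,\Lambda^*\le\frac1{2B}. \tag{6}$$

Conditional expectation under the couplings defines contractions $K_{s,\chi}:L^2(a)\to L^2(b)$ and $K'_{t,\chi'}:L^2(c)\to L^2(d)$. As in long-code arguments (Håstad, 2001), we decode answers from Fourier coefficients:

$$M^s_o=\mathbb E_\chi[\chi_oK_{s,\chi}],\qquad N^t_{o'}=\mathbb E_{\chi'}[\chi'_{o'}K'_{t,\chi'}].$$

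Bessel's inequality gives $\sum_o\|M^s_oh\|^2\le\mathbb E_\chi\|K_{s,\chi}h\|^2\le\|h\|^2$. So the positive operators $(M^s_o)^*M^s_o$ sum to at most $I$, and likewise for $N^t_{o'}$.

View $T$ as a vector in $L^2(a)\otimes L^2(c)$. Since the game has value at most $(3/4)^2$,

$$\mathbb E_{s,t}\sum_{(o,o')\in W_{st}}\|(M^s_o\otimes N^t_{o'})T\|^2\le\tfrac9{16}\,\mathbb E T^2 .$$

For every question, $(a,c)$ and $(b,d)$ have their prior laws under the couplings. By Cauchy–Schwarz,

$$\mathbb E[TH]=\mathbb E_{s,t}\sum_{(o,o')\in W_{st}}\big\langle(M^s_o\otimes N^t_{o'})T,\ T'_{st}(o,o')\big\rangle\le\tfrac34\sqrt{\mathbb ET^2\ \mathbb E|T'_{st}|^2}.$$

Without clipping, the mean of $F$ is therefore at most zero. Also, $T'$ is independent of the questions and the products $\chi_o\chi'_{o'}$ are orthonormal, so $\mathbb EH^2\le B^2$. The inequality $(|h|-r)_+\le h^2/(4r)$ shows that clipping changes the mean by at most $2B\cdot B^2/(4B^4)$. This proves (6).

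**Step 3: soundness.** We show that in the non-halting case every core model has

$$\mathrm{def}\ge10^{-2}\kappa^2. \tag{7}$$

We may assume $\mathrm{def}\le\kappa^2$. Put $\delta_j=\max_l|4\tilde P(L=l\mid U_{R_j})-1|$. The link tests give $\mathbb E\delta_j\le8\kappa$. Call $(q,w)$ *regular* if $\delta_0\le\zeta$ and $P(\delta_j>\zeta\mid q,w)\le\zeta$ for $j=1,2$. By Markov's inequality, irregular pairs have probability at most $24\zeta$.

Fix a regular pair. Let $e(l)$ be the probability that the mechanism of $X_1$ returns $1$ on input $(l,w)$. All four numbers are positive, because $\delta_0<1$. By Bayes' rule,

$$P(L=l\mid U_{R_j})\ \propto\ \tilde P(L=l\mid U_{R_j})/e(l).$$

So whenever $\delta_j\le\zeta$, the probability $P(L=(1,1)\mid U_{R_j})$ is within a factor $\frac{1+\zeta}{1-\zeta}$ of $e(1,1)^{-1}/\sum_le(l)^{-1}$. This reference value is the same for all $j$. Hence

$$\frac{P(L=(1,1)\mid q,w,a,c)}{P(L=(1,1)\mid q,w)}\ge\Big(\frac{1-\zeta}{1+\zeta}\Big)^2\ge1-4\zeta$$

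on a set of $(a,c)$ of prior probability at least $1-\zeta$.

The left side is the density of $(a,c)$ given $L=(1,1)$, relative to its prior. The two laws are therefore within $5\zeta$ in total variation, however rare the links are. The same holds for $(b,d)$.

Given $q$, $w$ and $L=(1,1)$, the law of $(a,b,c,d)$ is a product $\Gamma_1\otimes\Gamma_2$. Here $\Gamma_1$ is the law of $(a,b)$ given $L_1=1$, and depends only on $(w,Q_1)$. Similarly, $\Gamma_2$ depends only on $(w,Q_2)$.

For every $(w,Q_1)$, repair $\Gamma_1$ by passing each coordinate through a maximal coupling of its marginal with its prior. If $L_1=1$ has probability zero, use the product of the priors instead. Treat $\Gamma_2$ in the same way. For each $w$, this produces couplings of the kind used in Step 2. On regular pairs, their product is within $20\zeta$ of $\Gamma_1\otimes\Gamma_2$ in total variation.

By (5), $\kappa^{-1}\tilde{\mathbb E}[f_0\mid q,w]$ differs from $\frac14(\Lambda^*-\frac12)$ by at most $31\zeta B^5$ on regular pairs. On other pairs it differs by at most $4B^5$. Apply (6) for each $w$ and integrate:

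$$\kappa^{-1}\int\tilde{\mathbb E}[f_0\mid q,w]\,dP(q,w)\le\frac14\Big(\frac1{2B}-\frac12\Big)+127\zeta B^5<-\frac1{10}.$$

Jensen's inequality now gives (7).

**Step 4: strategies give models.** Suppose the machine halts. Let $(\psi,\Pi,\Xi)$ be a perfect projective strategy on $\mathbb C^n\otimes\mathbb C^n$. We use the classical Gaussian construction, which turns unitary operators into measure-preserving maps (see Kechris, 2010).

Let $a,b,c,d$ be independent standard complex Gaussian vectors in $\mathbb C^n$. Let $q=(Q_1,Q_2)$, and for now let $w$ be constant. For a vector $\varphi\in\mathbb C^n\otimes\mathbb C^n$, put

$$G_\varphi(a,c)=\sqrt2\,\mathrm{Re}\,\langle a\otimes c,\varphi\rangle.$$

Given $c$, this is a centered Gaussian. In a Schmidt basis its variance is $\sum_i\nu_i|c_i|^2$, where $\nu_i\ge0$ and $\sum_i\nu_i=\|\varphi\|^2$. Thus

$$\mathbb EG_\varphi^2=\|\varphi\|^2,\qquad \mathbb EG_\varphi^4\le6\|\varphi\|^4.$$

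Define the unrounded variables

$$T^\circ=G_\psi(a,c),\qquad T'^{\,\circ}_{st}(o,o')=G_{(\Pi^s_o\otimes\Xi^t_{o'})\psi}(b,d).$$

Since the strategy is perfect, $(\Pi^s_o\otimes\Xi^t_{o'})\psi=0$ for losing answers. So $T^\circ$ and $|T'^{\,\circ}_{st}|$ both have second moment $1$. Both have fourth moment at most $6$, using Minkowski's inequality for the vector.

Let $T$ and $T'_{st}$ be the nearest points of the nets. Each rounding error has $L^2$ norm at most $\frac1{3B}+\frac{\sqrt6}{4B}\le\frac1B$.

The operators $K=\sum_o\chi_o\Pi^s_o$ and $K'=\sum_{o'}\chi'_{o'}\Xi^t_{o'}$ are unitary. Let $H^\circ$ be the unrounded version of $H$, and put $\varphi=(K\otimes K')\psi$. Then

$$H^\circ=G_\varphi(b,d),\qquad T^\circ=G_\varphi(Ka,K'c). \tag{8}$$

Divide each real coordinate of $\mathbb C^n$ into $r\ge2$ intervals of equal Gaussian probability. This partitions $\mathbb C^n$ into cells of probability $r^{-2n}$. Set $L_1=1$ exactly when $Ka$ and $b$ lie in the same cell. Set $L_2=1$ exactly when $K'c$ and $d$ do.

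Given any $U_{R_j}$, the two links are independent Bernoulli variables with mean $r^{-2n}$. Choose $e(l)$ proportional to $1/P(L=l)$, scaled so that $0<e(l)\le\beta/4$. All twelve link tests then vanish.

Now condition on $L=(1,1)$. The pairs $(a,c)$ and $(b,d)$ retain their prior laws. As $r\to\infty$, both $Ka-b$ and $K'c-d$ tend to zero in $L^2$. The pairs $(a,b)$ and $(c,d)$ are independent given the questions, so (8) gives $H^\circ-T^\circ\to0$ in $L^2$. Choose $r$ so that this norm is at most $\frac1{2B}$ for every question.

Averaging also over the questions, orthonormality gives $\|H-H^\circ\|_2\le1/B$. Since $\|\mathrm{clip}(T^\circ)-T^\circ\|_2\le B^{-4}$, we obtain $\|\mathrm{clip}(H)-T^\circ\|_2\le2/B$.

Compare $F$ with $2(T^\circ)^2-\frac34\big((T^\circ)^2+|T'^{\,\circ}_{st}|^2\big)$, whose mean is $1/2$ for every question. Cauchy–Schwarz yields

$$\sqrt{\mathbb E_q(\Lambda-\tfrac12)^2}\le2\Big(\frac1B+\Big(1+\frac1B\Big)\frac2B\Big)+\frac32\Big(\frac2B+\frac1{B^2}\Big)\le\frac1{100}.$$

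By (5), this model has defect at most $(\kappa/400)^2$.

**Step 5: matching rational data exactly.** The observational law in Step 4 depends on the unknown strategy. We replace it by one of finitely many laws that can be computed from the game alone.

Let $\Omega$ be the finite set of response types $(L_1(\cdot),L_2(\cdot),T,T')$, where $L_j(\cdot)$ is a binary function of $Q_j$. Put $n_0=\lceil|\Omega|/\beta\rceil$. For each distribution $p'$ on $\Omega$ whose entries are positive multiples of $1/n_0$, define a law $P_{p'}$ as follows. Draw the questions, an independent type from $p'$, and an independent $X_1$ with mean $\beta/2$. This law is rational and strictly positive. It is induced by a core model in which $w$ is the type.

In the halting case, let $p$ be the distribution of types in Step 4. Some listed $p'$ satisfies $p'\ge(1-\beta)p$. Indeed, the integers $\lfloor(1-\beta)n_0\,p(\omega)\rfloor+1$ sum to at most $n_0$.

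Let $w$ contain two independent coins, each showing heads with probability $\beta$. Let it also contain an independent type with law $(p'-(1-\beta)p)/\beta$. Modify Step 4 as follows.

- If the first coin shows heads, read $L_1,L_2,T,T'$ from this type.
- If the second shows heads, replace $e(l)$ by $\big(\beta/2-(1-\beta)e(l)\big)/\beta$, which lies in $[\frac14,\frac12]$.

The resulting model induces exactly $P_{p'}$. Every test conditions on $w$, and with probability at least $1-2\beta$ nothing has changed. Hence

$$\mathrm{def}\le(\kappa/400)^2+2\beta\cdot\tfrac{13}4\le10^{-4}\kappa^2. \tag{9}$$

**Step 6: the reduction.** Let $\mathcal G^*$ be the diagram that Prop. 1 builds from this core. Use case (a) for Thm. 2. For Thm. 3(ii), use case (b) with $C_0=\{q,w\}$, $C_1=\{a,c\}$ and $C_2=\{b,d\}$. Neither the diagram nor $c_0$ depends on the machine.

Apply Prop. 1 to every $P_{p'}$. If the machine does not halt, (7) shows that every resulting input has $\underline\phi\ge10^{-2}c_0\kappa^2$. If it halts, (9) shows that some input has $\underline\phi\le\frac43\,10^{-4}c_0\kappa^2$.

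Suppose an algorithm had error at most $c_0\kappa^2/400$. Run it on this finite list. Some output is below $c_0\kappa^2/200$ exactly when the machine halts, which is impossible. ∎

**The variants stated after Thm. 2.** The law of $Y$ given its parents does not depend on $X$. We may therefore replace $X_2$ by the treatment $X_1X_2$, make $X_1$ one of its parents, and delete the edge $X_1\to Y$. The sources and Eq. (2) are unchanged.

The extended model from Step 5 has $\eta$-overlap for some $\eta>0$. By Thm. 4, finite models with the same data approximate its contribution arbitrarily well. The reduction therefore also applies when only finite models are allowed.

### A.4 Proof of Thm. 4

Write $\phi=\sum_S\omega_S\theta(S)$, where $\sum_S|\omega_S|\le2$. We make the sources finite one at a time, combining Carathéodory's theorem with the greedy averaging argument of Maurey and Jones (see Barron, 1993).

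Fix a source $U_i$. Consider the Hilbert space $\bigoplus_{S\not\ni i}L^2(U_S;\mathbb R^2)$, with the squared norm of summand $S$ weighted by $|\omega_S|$ and summands of weight zero omitted. Define

$$h(u_i)=\big(P(x\mid U_S,u_i),\ P(x,y\mid U_S,u_i)\big)_{S\not\ni i},$$

and let $\bar h$ be its mean. Then $\|h(u_i)-\bar h\|\le2$.

Put $N=\lceil16k^2/(\eta\varepsilon)^2\rceil$. We choose laws $\nu_1,\dots,\nu_N$ for $U_i$ in turn, and write $\Delta_t=\int h\,d\nu_t-\bar h$. Choose $\nu_t$ to agree with the current law of $U_i$ on:

1. $P(V)$;
2. $\sum_{S\ni i}\omega_S\theta(S)$;
3. the probability that overlap fails, which is zero;
4. the mean of $\langle h-\bar h,\ \Delta_1+\dots+\Delta_{t-1}\rangle$, which is zero.

Apart from total mass, these are $|\mathcal V|+2$ linear conditions, so $|\mathcal V|+3$ atoms suffice. By item 4, each $\Delta_t$ is orthogonal to the sum of its predecessors. Hence $\|N^{-1}\sum_t\Delta_t\|\le2/\sqrt N$.

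Replace the law of $U_i$ by $N^{-1}\sum_t\nu_t$. Items 1–3 are preserved. For $0\le g\le e$, $0\le g'\le e'$ and $e,e'\ge\eta$, we have

$$|g/e-g'/e'|\le(|g-g'|+|e-e'|)/\eta .$$

By Cauchy–Schwarz, the terms with $S\not\ni i$ change $\phi$ by at most $4/(\eta\sqrt N)$. After all $k$ sources, the total change is at most $\varepsilon$.

Finally, make the other exogenous variables finite while preserving $P(V\mid U_{\rm sp})$, as in A.2. All numbers of states are then computably bounded. Quantifier elimination gives the bounds over these finite models, and they lie within $\varepsilon$ of the sharp bounds. ∎

### A.5 Proof of Thm. 5

We use the following result (Blondel and Canterini, 2003). For some fixed $n$, no algorithm decides whether $g^\top A_sp>\ell$ for some binary word $s$. The input consists of rational column-stochastic $n\times n$ matrices $A_0,A_1$, a rational probability vector $p$, a vector $g\in\{0,1\}^n$, and a rational $\ell\in(0,1)$. Here $A_s$ is the product along $s$. By adding three initial rejecting states, we may assume that $g^\top A_sp=0$ for $|s|\le2$.

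Define the injective linear map $\iota:\mathbb R^n\to\mathbb R^{n+2}$ by

$$\iota(z)=\tfrac14\Big(z+\tfrac{\mathbf 1^\top z}{n}\mathbf 1,\ \ (\ell\mathbf 1-g)^\top z,\ \ ((2-\ell)\mathbf 1+g)^\top z\Big).$$

Put $\alpha_s=\iota(A_sp)$, and choose rational matrices $M_j$ with $M_j\iota=\iota A_j$. The entries of $\alpha_s$ lie in $[-1,1]$ and sum to one. Only entry $n+1$ can be negative, and it is negative exactly when $g^\top A_sp>\ell$. For $|s|\le2$, all entries are positive.

**The core and the data.** The core has mechanisms $Z_0(a,b)$, $Z_1(a,a')$ and $Z_2(b,b')$, and has no $X_1$. The variables $Z_1,Z_2$ range over the standard basis of $\mathbb R^{n+2}$.

Consider the following formal model. Let $a,b$ be independent words with law $\nu(s)=(1-2\rho)\rho^{|s|}$, for a rational $0<\rho<1/2$. For $j\in\{0,1\}$, set

$$Z_0=\begin{cases}(\to,j)&\text{if } b=ja,\\ (\leftarrow,j)&\text{if } a=jb,\\ *&\text{if } a=b=\emptyset,\\ \circ&\text{otherwise.}\end{cases}$$

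Give $Z_1$ and $Z_2$ the possibly signed conditional laws $\alpha_a$ and $\alpha_b$. Let $P_0$ be the resulting signed law of $(Z_0,Z_1,Z_2)$.

Its entries are computable rationals. They are obtained from the two geometric series

$$\sum_s\rho^{|s|}A_s=\Big(I-\rho\sum_jA_j\Big)^{-1},\qquad \sum_s\rho^{2|s|}A_s\otimes A_s=\Big(I-\rho^2\sum_jA_j\otimes A_j\Big)^{-1},$$

with the entries for $\circ$ found by subtraction.

As $\rho\to0$, the leading term of each entry involves only words of length at most two, and so is positive. We can therefore find a $\rho$ for which $P_0$ is strictly positive. Under $P_0$, the variables $Z_1$ and $Z_2$ are independent. Thus $P_0$ is induced by a genuine core model: let $b=Z_2$, and let $a$ consist of $Z_1$ and independent noise for $Z_0$.

**The tests.** Put

$$h=\rho^2\sum_j\mathbb 1\{Z_0=(\leftarrow,j)\}+\rho\,\mathbb 1\{Z_0=*\}.$$

For $j=0,1$, test at $R=\{a\}$ the function $\mathbb 1\{Z_0=(\to,j)\}-h$ and every coordinate of $\mathbb 1\{Z_0=(\to,j)\}(M_jZ_1-Z_2)$.

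Add the mirror images at $R=\{b\}$, reversing the arrows and exchanging $Z_1$ with $Z_2$. Let $h'$ be the mirror image of $h$. Rescale all tests to have absolute value at most $1/2$.

**No word exceeds the threshold.** In this case the formal model is genuine. Both $P(Z_0=(\to,j)\mid a)$ and $\mathbb E[h\mid a]$ equal $\rho\,\nu(a)$, and $M_j\alpha_a=\alpha_{ja}$. The defect is zero.

**Some word exceeds the threshold.** Take any core model inducing $P_0$. Put $\delta=\sqrt{\mathrm{def}}$, $\alpha=\mathbb E[Z_1\mid a]$ and $\alpha'=\mathbb E[Z_2\mid b]$. Let $N_s(z)$ be the negative part of entry $n+1$ of $M_sz$. This function is nonnegative, convex, positively homogeneous and Lipschitz.

We claim that $\mathbb E[hN_s(\alpha)]$ and $\mathbb E[h'N_s(\alpha')]$ are $O(\delta)$, with constants independent of the model. For the empty word both vanish. For the induction step, write $I_j=\mathbb 1\{Z_0=(\to,j)\}$. The two kinds of test, followed by Jensen's inequality, give

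$$\begin{aligned}\mathbb E[hN_{sj}(\alpha)]&=\mathbb E\,N_s\big(\mathbb E[I_j\mid a]\,M_j\alpha\big)+O(\delta)\\&=\mathbb E\,N_s\big(\mathbb E[I_j\alpha'\mid a]\big)+O(\delta)\\&\le\mathbb E[I_jN_s(\alpha')]+O(\delta)\ \le\ \rho^{-2}\,\mathbb E[h'N_s(\alpha')]+O(\delta).\end{aligned}$$

The mirror argument completes the induction. On the other hand, the data imply

$$\mathbb E[hN_s(\alpha)]\ge\rho\,N_s\big(\mathbb E[\mathbb 1\{Z_0=*\}Z_1]\big)=\rho\,\nu(\emptyset)^2N_s(\alpha_\emptyset).$$

This is positive for a word that exceeds the threshold. Hence $\inf\mathrm{def}>0$.

**Conclusion.** By Prop. 1(a), $\underline\phi>0$ exactly when such a word exists. The diagram and alphabets are fixed. The mechanism of the treatment $X_2$ gives $\frac14$-overlap in every compatible model.

When no such word exists, the bound $\underline\phi=0$ is attained. Suppose it were always attained by a finite model. We could then search in parallel for a word exceeding the threshold and, by quantifier elimination, for a finite model with $\phi=0$. Exactly one search would succeed, contradicting undecidability. ∎

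### A.6 Proof of Prop. 2

Here $\theta(\emptyset)=\bar\mu$. Given $U_1$, the variable $Z_1$ is independent of $(X,Z_2)$. Put $g(z_1,z_2)=\mu(z_1,z_2)-\min_{z}\mu(z_1,z)\ge0$. Since $P(z_2\mid x,U_1)\ge P(z_2,x\mid U_1)$,

$$\theta(\{U_1\})-\mu_-=\mathbb E\sum_{z_2}g(Z_1,z_2)P(z_2\mid x,U_1)\ \ge\ \mathbb E\big[g(Z_1,Z_2)\mathbb 1\{X=x\}\big]=p(\bar\mu-\mu_-).$$

Thus $\phi\le(1-p)(\bar\mu-\mu_-)$.

For sharpness, let $U_2=Z_2$ and $U_1=(Z_1,I)$, where $I$ is an independent Bernoulli variable with mean $p'\in(p,1)$. When $I=0$, let the probability of $X=x$ be $e_0(z_1,z_2)$. Take $e_0=\delta$ if $z_2$ minimizes $\mu(z_1,\cdot)$, and $e_0=\delta^2$ otherwise. When $I=1$, let the probability be $(p-(1-p')e_0)/p'$.

For small $\delta$, this model satisfies positivity and reproduces the data. As $\delta\to0$, we have $\theta(\{U_1\})\to p'\bar\mu+(1-p')\mu_-$. Letting $p'\downarrow p$ shows that the upper bound is sharp. The lower bound follows by replacing $\mu$ with $1-\mu$. ∎
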